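# The Price of Self-Calibration in Membership Inference Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership inference privacy (MIP) can be enforced by adding noise proportional to $\sigma$, the $M$-th moment deviation of an algorithm's output over random subsamples. This guarantee assumes a trusted bound on $\sigma$. We ask what accuracy is possible when a wrapper must find the scale from its own training set. For real-valued outputs, subsampling fraction $p$ and attacker advantage $\eta$, we show that the optimal ratio of error to $\sigma$ is $2^{\Theta(1+p/(M\eta))}$, up to a constant factor. For the variance over random halves, self-calibration therefore turns a polynomial cost in $1/\eta$ into an exponential one. The ratio is independent of the range of scales covered, provided the training set is larger than an extremely slowly growing function of that range. Some such proviso is necessary. For one fixed algorithm, every wrapper that is accurate at all scales exposes a whole subsample, and none improves on the privacy of plain subsampling. We also determine the corresponding exponent for differential privacy.

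## 1 Introduction

Privacy mechanisms hide individual records by perturbing an output, so they need to know how large a perturbation to use. For a complicated training procedure, this is rarely known in advance. Worst-case sensitivity, the usual yardstick in differential privacy (DP), may be infinite even when retraining on a random part of the data barely changes the result.

Izzo et al. (2022) introduced MIP to take advantage of such stability. The training set is a random half of a pool of records, and no attacker may guess the membership of a record with probability above $1/2+\eta$. If $\sigma^M$ bounds the $M$-th central moment of the output over the random split, their noise addition theorem uses noise of scale $(7.5/\eta)^{1+2/M}\sigma$. When no bound is available, their Algorithm 1 estimates $\sigma$ by refitting on random halves of the training set. We call this the *plug-in wrapper*. Its noise scale depends on the secret split, so the theorem does not cover it.

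We ask whether *any* wrapper can do what the plug-in wrapper sets out to do: read only the training set, satisfy MIP on every pool, and have error proportional to the fluctuation seen by resampling. Our contributions are the following.

- We determine the optimal factor of proportionality up to constants in the exponent, for both MIP and DP (Theorem 3).
- We construct a wrapper that attains it (Theorem 7). The factor obtainable from existing black-box wrappers grows with the output range, and ours does not.
- We show that with no restriction on scale, a finite factor is possible only above a sharp threshold in $\eta$. The threshold is the one attained by subsampling (Theorem 5 and Corollary 6).

## 2 Related Work

**Calibrating Noise to Variability.** Like MIP, PAC privacy (Xiao and Devadas, 2023; Zhu et al., 2026) sets the noise from the variability of the output. Its calibration uses a known input distribution and is independent of the realized secret. Feldman and Steinke (2018) calibrate to the empirical variance of statistical queries, with generalization as the goal. Nissim et al. (2007) observed that a data-dependent noise scale can itself leak, and Proposition 1 is an instance of their observation.

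**Black-Box Wrappers.** The closest work is that of Linder et al. (2025), which builds on Fang et al. (2022). For a function with finite range $\mathcal Y\subset\mathbb R$, their $(\varepsilon,\delta)$-DP wrapper has error at most the largest change caused by deleting
$$\lambda=\varepsilon^{-1}\log(1/\delta)\,2^{O(\log^*|\mathcal Y|)}$$
records. Applied to the median of the base algorithm over subsamples, it gives error $2^{O(1+p\lambda/M)}\sigma$ when $\lambda$ is at most a third of the sample size. We remove the range from this exponent and show that what remains is optimal.

Afzali et al. (2026) extend the deletion guarantee to vector outputs, again with a range-dependent $\lambda$. Steinke and Steinke (2026) study the number of function evaluations, as do Brown et al. (2026) for monotone statistics. The quantity $p\varepsilon^{-1}\log(1/\delta)$ appears there as an exponent of query complexity. Here it governs accuracy, even with unlimited computation.

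**Dependence on the Range.** Finding a point between the minimum and maximum of a dataset is impossible over an infinite domain under DP with small $\delta$ (Bun et al., 2015; Alon et al., 2019). Linder et al. derive their range lower bound from this problem. That route is closed for MIP, since publishing one random record out of $k$ is $1/(2k)$-MIP.

Cohen et al. (2023) prove a range lower bound for quasi-concave optimization at a small constant $\delta$. Theorem 5 holds in the membership game, allows any multiplicative slack, and gives the exact threshold. Its proof combines the hidden prefixes of Bun et al. and the Ramsey method of Alon et al. with additive secret sharing.

## 3 Self-Calibrated Membership Inference Privacy

This section defines the problem and establishes its limits. Arguments marked as sketches are proved in full in Appendix A.

### 3.1 Notation

Records come from a countable universe, and distinct records may carry the same numerical value. A *pool* $\mathcal D$ is a set of $2k$ records, and $\mathcal D_{\rm train}$ is a uniformly random $k$-subset of it.

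Fix a subsample size $1\le m\le k/2$ and put $p=m/k$. The plug-in wrapper uses $p=1/2$. A *base algorithm* $\mathcal A$ is a deterministic map from finite sets of records to $\mathbb R$, or to a normed space where stated. For a $k$-set $S$, a uniformly random $m$-subset $H\subseteq S$, and $M\ge1$, let
$$\theta(S)=\mathbb E\,\mathcal A(H),\qquad \sigma(S)=\big(\mathbb E\|\mathcal A(H)-\theta(S)\|^M\big)^{1/M}.$$
For scalar outputs, these are the quantities that the plug-in wrapper estimates.

A *wrapper* $\mathcal W$ is any randomized map on $k$-sets, and it may depend arbitrarily on $\mathcal A$. It is *$\eta$-MIP on $\mathcal D$* if, for every $x^*\in\mathcal D$, no attacker who knows $\mathcal D$ and sees $\mathcal W(\mathcal D_{\rm train})$ guesses whether $x^*\in\mathcal D_{\rm train}$ with probability above $1/2+\eta$. It is *$\eta$-MIP* if this holds on every pool.

Two $k$-sets are *adjacent* if they differ by replacing one record. A wrapper is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal W(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal W(S')\in E)+\delta$ for all adjacent $S,S'$ and all events $E$. We take $0\le\varepsilon\le1$ and $0<\delta\le1/2$, and write
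$$\Lambda=\varepsilon^{-1}\log(1+\varepsilon/\delta).$$
Expressions at $\varepsilon=0$ are read as limits, so that $\Lambda=1/\delta$ there. Note that $\Lambda\ge\max\{1,1/(\varepsilon+\delta)\}$. The iterated logarithm is denoted $\log^*$.

### 3.2 Theoretical Motivation

Estimating $\sigma$ accurately does not make the estimate safe to use.

**Proposition 1.** *Let $\mathcal A$ be the sample mean. Run the plug-in wrapper with any nominal $\eta$, any even $M$ and any number of refits. Fix $2k-1$ records, and let the remaining record $x^*$ have value $v$. As $v\to\infty$, the best attacker's accuracy on $x^*$ tends to $1$.*

*Proof.* The output is the training mean plus $\hat\sigma Z$, where $\hat\sigma$ is the estimated scale and $Z$ is independent Laplace noise. If $x^*$ is held out, the law of the output does not depend on $v$. Otherwise, with the random choices fixed, the output divided by $v$ converges to $1/k+\sigma'Z$ for some $\sigma'\ge0$ independent of $Z$. This limit is almost surely nonzero. The attacker therefore answers "member" when the output exceeds $\sqrt v$ in absolute value. ∎

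One could instead let the wrapper depend on the whole pool. But it could then publish $\mathbb E\,\mathcal A(\mathcal D_{\rm train})$, which is $0$-MIP and yet may reveal a great deal about the records. We therefore require a single wrapper, reading only the training set, to work for all pools.

### 3.3 Definition and Main Result

**Definition 2 (Overhead).** Let $N\ge1$ be an integer and $C\ge1$. A wrapper has *overhead $C$ on range $N$* if, for every $k$-set $S$ with $\sigma(S)\le2^N$,
$$\mathbb P\Big(|\mathcal W(S)-\theta(S)|\le C\max\{\sigma(S),2^{-N}\}\Big)\ge \tfrac34 .$$
Let $C^*_{\rm MIP}$ be the infimum of the $C$ for which every real-valued base algorithm has an $\eta$-MIP wrapper with overhead $C$. Define $C^*_{\rm DP}$ likewise for $(\varepsilon,\delta)$-DP.

The range limits only the scales at which accuracy is requested. Privacy is unconditional, and $\theta(S)$ may be anywhere on the real line.

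**Theorem 3.** *There is a universal constant $c_0$ such that, for $0<\eta\le1/4$ and $k\ge c_02^{\log^*N}/\eta$,*
$$\log_2(2C^*_{\rm MIP})=\Theta\Big(1+\frac{p}{M\eta}\Big).$$
*For $N\ge2/\delta$ and $k\ge c_02^{\log^*N}\Lambda$,*
$$\log_2(2C^*_{\rm DP})=\Theta\Big(1+\frac{p\Lambda}{M}\Big).$$
*The implied constants are universal.*

This follows from Theorems 4 and 7 below.

### 3.4 Lower Bounds

**Theorem 4.** *If $k\ge1/\eta$, then $C^*_{\rm MIP}\ge2^{p/(20M\eta)-4}$. If $k\ge\Lambda$ and $N\ge2/\delta$, then $C^*_{\rm DP}\ge2^{3p\Lambda/(4M)-4}$. In both cases the hard base algorithm is the sample maximum.*

*Proof sketch.* Use records of value $0$ or $4C$. We have $\sigma\le1$ both when there are no large records and when there are about $(M/p)\log_2(4C)$ of them. An accurate wrapper distinguishes these two cases. Under MIP, this requires $\Omega(1/\eta)$ changes to the pool. ∎

The MIP proof only requests error $C$ on training sets with $\sigma\le1$. The exponential cost thus remains when the wrapper is handed a claimed bound on $\sigma$, as long as it must stay private when the claim is false.

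Next we show that the condition on $k$ in Theorem 3 cannot be made independent of $N$. Let $\Delta(S)$ be the difference between the largest and smallest values of $\mathcal A$ on the $m$-subsets of $S$. Then $\sigma(S)\le\Delta(S)$ for every $M$.

**Theorem 5.** *For all $k$ and $m$ there is a base algorithm with values in $[0,1)$ that has the following property. For every $C\ge1$ and $\gamma>0$ there is $\tau>0$ such that, whenever a wrapper satisfies*
$$\mathbb P\big(|\mathcal W(S)-\theta(S)|\le C\Delta(S)+\tau\big)\ge1-\beta\quad\text{for all }S,\tag{1}$$
*there are a pool and an attacker who, given $\mathcal W(\mathcal D_{\rm train})$, either abstains or names $m$ records, and:*

- *with probability at least $1-\beta-\gamma$, it names $m$ training records;*
- *with probability at most $\gamma$, it names a holdout record.*

*In particular, if $\mathcal W$ is $\eta$-MIP, then $\eta\ge(1-\beta-2\gamma)p/2$.*

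*Proof sketch.* Choose a random real number $\xi$. Assign each $m$-subset of the pool its own precision, and secret-share among its records the truncation of $\xi$ to that precision. An accurate output approximates $\xi$. By Ramsey's theorem, the precisions can be chosen so that the precision of an accurate output almost always lies next to one that the wrapper has seen. This identifies a subsample. ∎

**Corollary 6.** *Let $0<\beta<1$, and require $\mathbb P(|\mathcal W(S)-\theta(S)|\le C\sigma(S))\ge1-\beta$ for all $S$. If $\eta>(1-\beta)p/2$, every base algorithm has an $\eta$-MIP wrapper meeting this requirement with finite $C$. If $\eta<(1-\beta)p/2$, the base algorithm of Theorem 5 has none.*

For random halves and high confidence, the threshold approaches $\eta=1/4$, which is an attack accuracy of 75%.

## 4 Guaranteeing MIP via Scale Descent

The following theorem supplies the upper bounds in Theorem 3.

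**Theorem 7.** *There is a universal constant $c_0$ such that, if $k\ge c_02^{\log^*N}\Lambda$, every real-valued base algorithm has a wrapper $\mathcal W$ with the following properties.*

1. *It is $(\varepsilon,\delta)$-DP. With $(\varepsilon,\delta)=(0,2\eta)$, it is $\eta$-MIP.*
2. *It evaluates $\mathcal A$ only on $m$-subsets of its input.*
3. *For every $S$ and $y$ such that $s:=\max\{(\mathbb E|\mathcal A(H)-y|^M)^{1/M},2^{-N}\}\le2^N$, with probability one*
$$|\mathcal W(S)-y|\le 2^{c_0(1+p\Lambda/M)}\,s .$$

*For outputs in any $d$-dimensional normed space, the same holds with the conclusion $\mathbb E\|\mathcal W(S)-y\|\le d\Lambda\,2^{c_0(1+p\Lambda/M)}s$.*

Taking $y=\theta(S)$ bounds the overhead. Taking $y=\mathcal A(S)$ bounds the distance to the full fit by the fluctuation of the refits around it.

The wrapper works with a *trimmed deviation*. For integers $0\le t\le k/3$ and $\ell$, define
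$$Q_S(t,y)=\min_{E\subseteq S,\ |E|=k-t}\Bigg(\binom km^{-1}\sum_{H\subseteq E,\ |H|=m}\|\mathcal A(H)-y\|^M\Bigg)^{1/M},\qquad G_S(t,\ell)=\{y:Q_S(t,y)\le2^\ell\}.$$
Let $\varphi_S(t)$ be the least $\ell\in\{-N,\dots,N\}$ with $G_S(t,\ell)\neq\emptyset$, or $N$ if there is none. Thus $\varphi_S(t)$ is the logarithmic scale that remains after the $t$ most helpful deletions.

We use three private subroutines, constructed in Lemmas 8 and 9. Each takes a nonincreasing function on an interval of integers.

- $\mathsf{Test}$ compares the function with a threshold.
- $\mathsf{Pick}_c$ returns one of its values, provided it takes at most $c$ values.
- $\mathsf{Interior}$ returns an integer between its extreme values. It needs an interval of length $T=O(2^{\log^*N}\Lambda)$.

> **Algorithm 1: MIP via scale descent**
>
> Set $K=\lceil10^5\Lambda\rceil$, $g=\lceil2pK/M\rceil$, $w_j=4^jK$ and $g_j=4^jg$. Let $J^*$ be the least $j\ge0$ with $w_j\ge T$.
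>
> 1. *Find a floor.* Let $\ell_0=\mathsf{Interior}(\varphi_S\text{ on }[0,T])$ and $\varphi=\max\{\varphi_S,\ell_0\}$.
> 2. *Descend.* For $j=0,\dots,J^*-1$, run $\mathsf{Test}$ on $u\mapsto\varphi(u)-\varphi(4w_j-u)$ over $[0,w_j]$, with threshold $88g_j$. Let $J$ be the first $j$ answered "yes", or $J^*$ if there is none.
> 3. *Choose a scale.* Let $\ell=\mathsf{Pick}_{89}\big(g_J\lceil\varphi/g_J\rceil\text{ on }[w_J,3w_J]\big)$ and $\rho=2^{\ell+1+20g_J}$.
> 4. *Choose a location.* Return $\mathsf{Pick}_2\big(t\mapsto\rho\lceil\min G_S(t,\ell)/\rho\rceil\text{ on }[3w_J,5w_J]\big)$.
>
> Here $\min\emptyset=+\infty$. If a subroutine fails or returns $+\infty$, output $0$.

*Proof sketch of Theorem 7.* Deleting $t$ records can move a center by $2^{O(pt/M)}$ times the current scale. Going straight to depth $T$ would therefore put the range in the exponent. Algorithm 1 goes deeper only after certifying that the scale has fallen by more than the next step can cost, so its errors form a convergent series. The tests use geometrically growing windows, so their privacy costs do too. ∎

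**Number of Refits.** The number of evaluations can be made independent of $k$. Suppose $b\ge c_02^{\log^*(N+2)}\Lambda$ divides $k$ and $pb$ is an integer. Split $S$ at random into $b$ equal blocks, and run Algorithm 1 on range $N+2$ with the blocks as records. This uses at most $2^b$ refits.

Partitions of adjacent inputs can be coupled to differ in one block, so privacy is preserved. A random union of $pb$ blocks is a uniform $m$-subset. By Markov's inequality, the block deviation about $\theta(S)$ is at most $4\sigma(S)$ with probability at least $3/4$. The overhead therefore grows by at most a factor of $4$.

**When Is Self-Calibration Cheap?** In the setting of Theorem 3, the overhead is bounded exactly when $M=\Omega(p/\eta)$. It is polynomial in $1/\eta$ exactly when $M=\Omega(p/(\eta\log(1/\eta)))$. A wrapper must therefore use high moments or small subsamples to avoid the exponential cost. For example, if the refits are subgaussian with unknown parameter $v$, then $M=1/\eta$ gives error $O(v/\sqrt\eta)$ within the range.

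MIP also keeps an advantage over DP. Under the correspondence $\varepsilon\approx4\eta$ of Izzo et al., with $\delta\le\eta$, DP multiplies the term $p/(M\eta)$ by $\Theta(\log(1+\eta/\delta))$.

## 5 Discussion

For fixed $M$ and $p$, the cost of calibrating to a moment depends on what is known about that moment. With a trusted bound, the cost is polynomial in $1/\eta$. With an untrusted bound, or only a very wide range of possible scales, it is exponential. With no restriction on scale, it is infinite below the subsampling threshold.

**Limitations.** The constants in Algorithm 1 are far too large for practical use, and we report no experiments. The bounds are worst-case over base algorithms, and the one in Theorem 5 is artificial. We do not claim that the factor $d\Lambda$ for vector outputs, or the rate $2^{\log^*N}$ in the condition on $k$, is optimal.

**Future Work.** The leading constant in the exponent remains open. It would also be useful to identify natural classes of base algorithms that admit polynomial overhead at $M=2$ and $p=1/2$.

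## Appendix A Deferred Proofs

### A.1 Proof of Theorem 4

Let $\mathcal W$ have overhead $C$ for the sample maximum. Put $L=4C$ and $j_0=\lceil(1+M\log_2L)/p\rceil\ge6$. Since $p(j_0+1)\le2+M\log_2L$, we have
$$\log_2C\ge p(j_0+1)/M-4.\tag{2}$$

Suppose $S$ has at least $j_0$ records of value $v$, where $1\le v/L\le2^N$, and all its other records have value $0$. The probability $q$ that $H$ contains only zeros satisfies $q\le(1-p)^{j_0}\le1/(2L^M)$. Hence $\theta(S)\in[7v/8,v]$ and
$$\sigma(S)^M=v^M\big(q(1-q)^M+(1-q)q^M\big)\le2qv^M\le(v/L)^M.$$
It follows that
$$\mathbb P(\mathcal W(S)\in I_v)\ge3/4,\qquad\text{where } I_v=[5v/8,\,5v/4].\tag{3}$$
If instead all records of $S$ have value $0$, then $\mathbb P(\mathcal W(S)\in I_L)\le1/4$.

*MIP.* By (2), it suffices to show that $j_0\ge1/(20\eta)$. This is clear if $j_0>k/2$, so assume $j_0\le k/2$. Let $\mathcal D_0$ be a pool of zeros. For $t=1,\dots,4j_0$, obtain $\mathcal D_t$ from $\mathcal D_{t-1}$ by replacing a zero with a record of value $L$. Let $\alpha_t$ be the probability that $\mathcal W(\mathcal D_{\rm train})\in I_L$ on the pool $\mathcal D_t$.

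Under $\eta$-MIP, the probabilities of an output event given "$x^*$ in" and given "$x^*$ out" differ by at most $2\eta$. Each is therefore within $\eta$ of the unconditional probability. Given that the exchanged record is held out, $\mathcal D_{t-1}$ and $\mathcal D_t$ produce identically distributed training sets. Thus $|\alpha_t-\alpha_{t-1}|\le2\eta$.

We have $\alpha_0\le1/4$. On $\mathcal D_{4j_0}$, Hoeffding's inequality for sampling without replacement shows that the training set contains fewer than $j_0$ of the $4j_0$ large records with probability at most $e^{-j_0/2}<0.05$. So (3) gives $\alpha_{4j_0}\ge0.7$. Therefore $8j_0\eta\ge0.45$, which proves the claim.

*DP.* We use a packing argument in the style of Hardt and Talwar (2010). By (2), it suffices to show that $j_0+1\ge3\Lambda/4$, and we may assume $j_0\le k$.

Let $S_0$ consist of zeros. The intervals $I_v$ for $v=4^iL$, $0\le i<\lceil1/\delta\rceil$, are disjoint, and each such $v$ satisfies $v/L\le2^N$. For one of them, $\mathbb P(\mathcal W(S_0)\in I_v)\le\delta$. Replace $j_0$ zeros by records of value $v$, one at a time. By (3) and DP,
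$$\frac34\le\delta\sum_{i=0}^{j_0}e^{i\varepsilon}\le\frac{\delta}{\varepsilon}\big(e^{(j_0+1)\varepsilon}-1\big).$$
Hence $j_0+1\ge\varepsilon^{-1}\log(1+3\varepsilon/(4\delta))\ge3\Lambda/4$, by concavity of the logarithm. ∎

### A.2 Proof of Theorem 5

**The base algorithm.** List the $m$-subsets of $[2k]=\{1,\dots,2k\}$ as $I_1,\dots,I_R$, and put $r=\binom km$. A record is a pair $(i,u)$ consisting of a label $i\in[2k]$ and a vector $u$ of $R$ dyadic rationals in $[0,1)$. If the labels of $H$ are distinct and form $I_a$, let $\mathcal A(H)$ be the sum modulo $1$ of the $a$-th coordinates of its records. Otherwise let $\mathcal A(H)=0$.

**Parameters.** Choose an integer $c$ with $2^c\ge C+2$ and $2^{1-c}\le\gamma/2$, and put $\gamma'=\gamma/(2r)$. For an integer $P$, let $V$ be the set of positive multiples of $c$ that are at most $P$. By the finite Ramsey theorem, we can choose $P$ so that every coloring of the $(r+1)$-subsets of $V$ with
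$$(\lfloor1/\gamma'\rfloor+1)^{(r+1)\binom{2k}k}$$
colors has a monochromatic set of size $3R$. Set $\tau=2^{-P}$ and $\Gamma=2^{-P}\mathbb Z\cap[0,1)$. None of these choices depends on $\mathcal W$. Write $[\xi]_x=2^{-x}\lfloor2^x\xi\rfloor$.

**The coloring.** Fix $\mathcal W$ satisfying (1). For a $k$-set $U\subset[2k]$, let $a_1<\dots<a_r$ be the indices $a$ with $I_a\subseteq U$. For an increasing tuple $\mathbf x=(x_1,\dots,x_r)$ in $V$, consider the following experiment.

1. Draw $\xi$ uniformly from $[0,1)$.
2. Form $S=\{(i,u_i):i\in U\}$, where $u_{i,a}=0$ if $i\notin I_a$. The other coordinates are jointly uniform in $\Gamma$, subject to
$$\sum_{i\in I_{a_j}}u_{i,a_j}\equiv[\xi]_{x_j}\pmod 1\qquad(j=1,\dots,r).$$
3. Put $\zeta=-\log_2|\mathcal W(S)-\xi|\in(-\infty,\infty]$.

Let $F_U(\mathbf x;v)=\mathbb P(\zeta<v)$. Color an $(r+1)$-set $X=\{x_0<\dots<x_r\}\subseteq V$ by the list of the integers
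$$\big\lfloor F_U(X\setminus\{x_i\};x_i)/\gamma'\big\rfloor,$$
indexed by $U$ and $i$. Let $\mathcal H=\{h_1<\dots<h_{3R}\}$ be monochromatic. Suppose $\mathbf x$ has its entries in $\mathcal H$, and $v\le v'$ are elements of $\mathcal H$ with no entry of $\mathbf x$ in $[v,v']$. Then $v$ and $v'$ occupy the same position relative to $\mathbf x$, so
$$\mathbb P(v\le\zeta<v')=F_U(\mathbf x;v')-F_U(\mathbf x;v)\le\gamma'.\tag{4}$$

**The pool and the attack.** Give $I_a$ the precision $\ell_a=h_{3a-1}$ and the cell $Z_a=[h_{3a-2},h_{3a})$. The cells are disjoint.

Draw $\xi$ uniformly. Independently for each $a$, draw $(u_{i,a})_{i\in I_a}$ uniformly in $\Gamma$, subject to having sum $[\xi]_{\ell_a}$ modulo $1$. Set all other coordinates to $0$, and let $\mathcal D=\{(i,u_i):i\in[2k]\}$.

The attacker knows $\xi$ and $\mathcal D$, and computes $\zeta$ from the output. If $\zeta\in Z_a$, it names the records with labels in $I_a$. If $\zeta$ lies in no cell, it abstains.

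**Analysis.** Condition on the label set $U$ of $\mathcal D_{\rm train}$. Any proper subfamily of the shares $(u_{i,a})_{i\in I_a}$ is uniform and independent of $\xi$. Hence $(\xi,\mathcal D_{\rm train})$ is distributed as in the experiment with $\mathbf x=(\ell_{a_1},\dots,\ell_{a_r})$.

Call the outcome *bad* if $\zeta\ge h_1$ and $\zeta\notin Z_{a_1}\cup\dots\cup Z_{a_r}$. This can happen in two ways.

- The value $\zeta$ lies in $[h_1,h_{3a_1-2})$, or in $[h_{3a_j},h_{3a_{j+1}-2})$ for some $j<r$. By (4), these $r$ events have total probability at most $\gamma/2$.
- We have $\zeta\ge h_{3a_r}\ge\ell_{a_r}+c$. Given $[\xi]_{\ell_{a_r}}$ and the wrapper's output, $\xi$ is uniform on an interval of length $2^{-\ell_{a_r}}$. So this event has probability at most $2^{1-c}\le\gamma/2$.

By averaging, we can fix $(\xi,\mathcal D)$ so that the outcome is bad with probability at most $\gamma$ over the split and the wrapper's randomness. When the outcome is not bad, the attacker either abstains or names $m$ training records.

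Every value of $\mathcal A$ on an $m$-subset of $\mathcal D_{\rm train}$ lies in $(\xi-2^{-\ell_{a_1}},\xi]$. The event in (1) therefore implies
$$|\mathcal W(\mathcal D_{\rm train})-\xi|\le(C+2)2^{-\ell_{a_1}},$$
and hence $\zeta\ge\ell_{a_1}-c\ge h_1$. If this event occurs and the outcome is not bad, the attacker names $m$ training records. This has probability at least $1-\beta-\gamma$.

Finally, consider the attack that answers "member" exactly for the named records. Its accuracy, averaged over the $2k$ possible targets, is
$$\frac12+\frac{\mathbb E[\#\text{named training records}-\#\text{named holdout records}]}{2k}\ \ge\ \frac12+\frac{m(1-\beta-2\gamma)}{2k}.$$
Some target attains at least this accuracy. ∎

### A.3 Proof of Corollary 6

We first record that **$(0,2\eta)$-DP implies $\eta$-MIP**. Take a uniform training set containing $x^*$, and exchange $x^*$ for a uniform holdout record. The result is an adjacent set that is uniform among the training sets omitting $x^*$. The two conditional output laws are thus within $2\eta$ in total variation, so every attacker has accuracy at most $1/2+\eta$.

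Suppose $\eta>(1-\beta)p/2$, and put $\alpha=\min\{1,2\eta/p\}>1-\beta$. Output $\mathcal A(H)$ with probability $\alpha$, and $0$ otherwise. A given record is used with probability $\alpha p\le2\eta$, so this wrapper is $(0,2\eta)$-DP. By Markov's inequality it is accurate with probability at least $\alpha(1-C^{-M})$, which exceeds $1-\beta$ for large $C$.

For the converse, use $\sigma\le\Delta$ and let $\gamma\to0$ in Theorem 5. ∎

### A.4 Private Subroutines

A *profile* is a nonincreasing map from an interval of integers to a totally ordered set. Two profiles $\varphi,\psi$ on the same interval are *adjacent* if $\varphi(t+1)\le\psi(t)$ and $\psi(t+1)\le\varphi(t)$ wherever these are defined. This is the interleaving relation used by Fang et al. (2022) and Linder et al. (2025). The following operations send adjacent profiles to adjacent profiles:

- restriction to a subinterval;
- composition with a fixed nondecreasing map;
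- for integer-valued profiles, passing to $u\mapsto\varphi(a+u)-\varphi(b-u)$.

A randomized rule has *cost* $\gamma$ if it is $(\gamma\varepsilon,\gamma\delta)$-DP with respect to adjacency. By basic composition, costs add over adaptively chosen rules.

The next two lemmas adapt propose-test-release (Dwork and Lei, 2009) and the recursion of Beimel et al. (2013). The rate $2^{\log^*N}$ is known, up to lower-order factors, from Cohen et al. (2023). We give proofs because we need these tools at $\varepsilon=0$ and with no probability of error.

**Lemma 8.** *For profiles $\varphi$ on $[a,a+w]$, the following rules exist.*

1. *If $w\ge2\Lambda$, $\mathsf{Test}$ with threshold $z$ has cost $2\Lambda/w$. It answers "yes" or "no". The answer "yes" implies $\varphi(a+w)\le z$, and "no" implies $\varphi(a)>z$.*
2. *If $w\ge8c^2\Lambda$, $\mathsf{Pick}_c$ has cost $8c^2\Lambda/w$. It returns a value of $\varphi$ or fails. It never fails if $\varphi$ takes at most $c$ values.*

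*Proof.* We use the distribution function of a truncated Laplace law. Set $\pi(x)=0$ for $x\le0$ and $\pi(x)=\frac{\delta}{2\varepsilon}(e^{\varepsilon x}-1)$ on $[0,\Lambda]$. Since $\pi(\Lambda)=1/2$, we can extend $\pi$ continuously by $\pi(2\Lambda-x)=1-\pi(x)$.

Both $f=\pi$ and $f=1-\pi$ satisfy $|f'|\le\varepsilon f+\delta/2$ almost everywhere. For $|x-x'|\le\gamma\le1$, Grönwall's inequality gives
$$f(x')\le e^{\gamma\varepsilon}f(x)+\frac{\delta}{2\varepsilon}(e^{\gamma\varepsilon}-1)\le e^{\gamma\varepsilon}f(x)+\gamma\delta.\tag{5}$$

For $\mathsf{Test}$, let $\nu=|\{t:\varphi(t)\le z\}|$, and answer "yes" with probability $\pi(2\Lambda\nu/w)$. The count $\nu$ differs by at most $1$ between adjacent profiles, so (5) gives the cost. The answer is surely "no" when $\nu=0$ and surely "yes" when $\nu=w+1$. This gives the two implications.

For $\mathsf{Pick}_c$, put $h=\lfloor w/(2c)\rfloor\ge w/(4c)$ and $x_i=a+(2i-1)h$ for $i=1,\dots,c$. Let $\nu_i$ be the largest $u\in\{0,\dots,h\}$ such that $\varphi$ is constant on $[x_i-u,x_i+u]$. Independently for each $i$, release $\varphi(x_i)$ with probability $\pi(2\Lambda\nu_i/h)$. Return the first released value, and fail if there is none.

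If $\varphi$ is constant on $[x_i-u,x_i+u]$ with $u\ge1$, then any adjacent $\psi$ equals the same constant on $[x_i-u+1,x_i+u-1]$. So $\nu_i$ changes by at most $1$, and $\varphi(x_i)=\psi(x_i)$ whenever either release has positive probability. By (5), the total cost is at most $2c\Lambda/h\le8c^2\Lambda/w$.

If $\varphi$ takes at most $c$ values, it has at most $c-1$ strict steps. Then some $\nu_i$ equals $h$, and the corresponding value is surely released. ∎

**Lemma 9.** *For some $T=O(2^{\log^*N}\Lambda)$ there is a rule $\mathsf{Interior}$ of cost $1/4$ that, on every profile $\varphi:[0,T]\to\{-N,\dots,N\}$, surely returns an integer in $[\varphi(T),\varphi(0)]$.*

*Proof.* Define
$$B_0=2,\quad B_i=2^{B_{i-1}}-1,\qquad v_i=\lceil600\Lambda\rceil(i+1)^2,\qquad T_0=v_0,\quad T_i=2T_{i-1}+2v_i.$$
By induction on $i$, we construct a rule for profiles $[0,T_i]\to\{0,\dots,B_i\}$. For $i=0$, use $\mathsf{Pick}_3$.

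For $i\ge1$ and $0\le u\le T_{i-1}$, let $\omega(u)$ be the number of binary digits of $\varphi(v_i+u)-\varphi(T_i-u)$, where $0$ has no digits. This is a profile with values in $\{0,\dots,B_{i-1}\}$, and adjacency is preserved. Recursively obtain an integer $e\in[\omega(T_{i-1}),\omega(0)]$. On the middle interval $[v_i+T_{i-1},\,T_i-T_{i-1}]$, which has length $v_i$, the profile $\varphi$ varies by less than $2^e$.

If $e=0$, return $\mathsf{Pick}_3$ of $\varphi$ on the middle interval.

Otherwise put $z=2^{e-1}$, so that $\varphi(v_i)-\varphi(T_i)\ge z$. The profile $z\lfloor\varphi/z\rfloor$ takes at most three values on the middle interval. So $\mathsf{Pick}_3$ returns a $y$ with $y\le\varphi(t)<y+z$ for some $t$. Now run $\mathsf{Test}$ on $\varphi$ over $[0,v_i]$ with threshold $y+z$.

- On "yes", return $y$. Then $\varphi(T_i)\le\varphi(v_i)-z\le y\le\varphi(0)$.
- On "no", return $y+z$. Then $\varphi(T_i)\le\varphi(t)<y+z<\varphi(0)$.

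The total cost is at most $\sum_{j\ge0}74\Lambda/v_j<1/4$. The recursion gives $T_i=O(2^i\Lambda)$. Since $B_i-1\ge2^{B_{i-1}-1}$, we have $B_i\ge2N$ for some $i\le\log^*N+O(1)$. Translating the values by $N$ completes the proof. ∎

### A.5 Proof of Theorem 7

**Lemma 10.** *The function $Q_S(t,y)$ is nonincreasing in $t$. For adjacent $S,S'$, we have $Q_{S'}(t+1,y)\le Q_S(t,y)$. For $t+t'\le k/3$,*
$$\|y-y'\|\le16^{p(t+t')/M}\big(Q_S(t,y)+Q_S(t',y')\big).$$

*Proof.* Let $E$ attain $Q_S(t,y)$. Both $E$ and $E\cap S'$ contain a set of size $k-t-1$, and passing to a subset only removes nonnegative terms from the sum. This proves the first two claims.

Let $E'$ attain $Q_S(t',y')$. Since $|E\cap E'|\ge k-t-t'$,
$$\mathbb P(H\subseteq E\cap E')\ge\prod_{0\le i<t+t'}\Big(1-\frac m{k-i}\Big)\ge\Big(1-\frac{3p}2\Big)^{t+t'}\ge16^{-p(t+t')}.$$
The last step holds because $\log(1-3p/2)$ is concave and equals $-p\log16$ at $p=0$ and $p=1/2$. Now apply Minkowski's inequality to $y-y'=(y-\mathcal A(H))+(\mathcal A(H)-y')$ on the event $H\subseteq E\cap E'$. ∎

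We turn to Algorithm 1. Since $w_{J^*}\le\max\{K,4T\}$, a large enough $c_0$ ensures $k\ge30w_{J^*}$. All depths used are then at most $5w_{J^*}\le k/6$. By the choice of $g$, Lemma 10 gives
$$\|y-y'\|\le2^{2g(t+t')/K}\big(Q_S(t,y)+Q_S(t',y')\big).\tag{6}$$
The sets $G_S(t,\ell)$ are compact and increase with $t$. For all adjacent $S,S'$,
$$G_S(t,\ell)\subseteq G_{S'}(t+1,\ell),\qquad\operatorname{diam}G_S(5w_J,\ell)\le2^{\ell+1+20g_J}=\rho.\tag{7}$$
Property 2 is immediate from the definition of $Q_S$.

**Privacy.** Fix the outputs of the earlier subroutines. By (7), adjacent training sets then give adjacent profiles as inputs to the next subroutine. The total cost is at most
$$\frac14+\sum_{j\ge0}\frac{2\Lambda}{w_j}+\frac{8\cdot89^2\Lambda}{2K}+\frac{32\Lambda}{2K}<0.57.$$
So the wrapper is $(\varepsilon,\delta)$-DP. The MIP statement follows from the first paragraph of Section A.3.

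**Accuracy.** Fix $S$, $y$ and $s\le2^N$ as in the theorem. Since $Q_S(0,y)\le s$, we have $2^{\varphi_S(0)}\le2s$, and $G_S(t,\varphi(t))$ is nonempty for every $t$. By Lemma 9, $\varphi(0)=\varphi_S(0)$, and $\varphi$ is constant from $T$ onward.

Each test with index $j<J$ answered "no", so $\varphi(0)-\varphi(w_{j+1})>88g_j=22g_{j+1}$. Consequently,
$$\varphi(w_j)\le\varphi(0)+22g-22g_j\qquad(0\le j\le J).\tag{8}$$

We also have $\varphi(w_J)-\varphi(3w_J)\le88g_J$. If $J<J^*$, this follows from the answer "yes". If $J=J^*$, it follows from $w_J\ge T$. The profile in Step 3 thus takes at most $89$ values, and that step returns an $\ell$ with
$$\varphi(3w_J)\le\ell\le\varphi(w_J)+g_J.\tag{9}$$

By (9), the sets in Step 4 are nonempty. By (7), the profile in that step takes at most two values. The output is therefore within $\rho$ of some $y^*\in G_S(5w_J,\ell)$.

Choose $y_j\in G_S(w_j,\varphi(w_j))$ for $0\le j\le J$, and put $b_j=2^{1+21g_j+\varphi(w_j)}$. From (6) and (9),
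$$\begin{aligned}
\|y-y_0\|&\le3s\,2^{2g},\\
\|y_j-y_{j+1}\|&\le2^{1+10g_j+\varphi(w_j)}\le b_j\qquad(j<J),\\
\|y_J-y^*\|&\le2^{1+13g_J+\varphi(w_J)}\le b_J,\\
\rho&\le b_J.
\end{aligned}$$
By (8), $b_j\le4s\,2^{22g}2^{-g_j}$. The $g_j$ are distinct positive integers, so $\sum_j2^{-g_j}\le1$. Hence
$$\|y-y^*\|\le5\cdot2^{22g}s,\qquad\rho\le2\cdot2^{22g}s.\tag{10}$$
The error is at most $7\cdot2^{22g}s$. Since $g\le1+2pK/M=O(1+p\Lambda/M)$, property 3 follows.

**Vector outputs.** Only Step 4 used the order of the real line. In its place, run $\mathsf{Test}$ with threshold $0$ on the profile $t\mapsto\mathbf 1\{G_S(t,\ell)=\emptyset\}$ over $[3w_J,4w_J]$. On "no", output $0$. On "yes", choose $y^*\in G_S(4w_J,\ell)$ by a fixed rule and output $y^*+X$. Here $X$ is the norm-based noise of Hardt and Talwar (2010), with density proportional to $\exp(-\kappa\|x\|/\rho)$ and $\kappa=(\varepsilon+\delta)/4$.

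Consider two adjacent inputs. If "yes" is possible for both, then by (7) their points $y^*$ both lie in $G_S(5w_J,\ell)$ and are within $\rho$ of each other. The output densities then have ratio at most $e^\kappa$. For any event, the two probabilities $q,q'$ satisfy
$$q-e^{\varepsilon/4}q'\le q\,(1-e^{-\delta/4})\le\delta/4,$$
so the noise step has cost $1/4$. If "yes" is impossible for one input, we may define its output after "yes" to have the same law as the other's, without changing its distribution. The total cost is below $0.57+0.25<1$.

For $S$ and $y$ as above, (9) shows that the test surely answers "yes", and (10) holds unchanged. The variable $\|X\|$ is Gamma distributed with mean $d\rho/\kappa\le4d\Lambda\rho$. Therefore
$$\mathbb E\|\mathcal W(S)-y\|\le13\,d\Lambda\,2^{22g}s.\qquad∎$$
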